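# From Enrollment Order to Robust Inference in Master Protocols with Unknown Probabilities, Strata and Eligibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian et al. (2024) proved that weighting and post-stratification give asymptotically normal estimators of treatment effects in the entire concurrently eligible (ECE) population of a master protocol trial. Their theorem requires known assignment probabilities or a fixed number of observed strata. This article obtains their post-stratified limit distribution when the probabilities, the strata and the ECE population are all unknown. The analyst needs only a list of the individuals in which each hidden stratum forms a consecutive run. No outcome model has to be correct, and a sample of size $n$ may contain of the order of $n/\log n$ strata. The required stratum size is determined exactly to first order. If the nonzero probabilities are at least $\varepsilon$, there is a constant $\gamma(\varepsilon)$ such that the result holds with $c\log n$ individuals per stratum for every $c>1/\{2\gamma(\varepsilon)\}$. For every smaller $c$, uniform root-$n$ estimation is impossible even when the strata are revealed.

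## 1 Introduction

### 1.1 Background

Under a master protocol, the arms open to a patient and their assignment probabilities depend on site, disease subtype and calendar time. Qian et al. (2024) therefore compare two arms $j$ and $k$ in the ECE population, which consists of the individuals who have a positive probability of receiving each. Their Theorem 1 gives normal limits for six estimators. Four of them weight by the known probabilities. The other two are the post-stratification (PS) and adjusted post-stratification (APS) estimators.

They leave estimated probabilities outside the scope of that theorem, apart from the case of finitely many observed strata. The omitted case arises when a master protocol is emulated with routine data. Hospitals start and stop using a drug, and change how often they prescribe it, on unrecorded dates. The order in which patients were treated is usually available.

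### 1.2 Two remaining gaps

*1. Does the limit theorem survive when the design is unknown?*

The unknown design defines the target population as well as the weights. One could estimate the change dates and then post-stratify. However, a bias of one patient at each of $H$ changes adds up to $H/n$, which exceeds the standard error once $H\gg\sqrt n$. Theorem 1 below shows that the boundary bias can be cancelled exactly without locating any boundary. The resulting estimator has the same first-order behavior as if the design were known.

*2. How small can the strata be?*

In a small stratum, an open arm may receive nobody and so appear closed. Theorems 1 and 2 identify the critical stratum size, including its leading constant. It is the same with and without stratum labels. It is also strictly smaller than the size that ordinary PS needs with labels.

### 1.3 Prior work

Later work on ECE and related estimands treats re-enrollment (Wan et al., 2026), nonconcurrent data (Qian et al., 2026) and time trends (Bofill Roig et al., 2026), using recorded design variables. For many observed strata, Qiu et al. (2024) obtain normality of PS when few strata lack an arm. Zeng et al. (2024) allow unknown probabilities under positivity. With unrestricted stratum frequencies, they bound the mean squared error of standard estimators by order $H^2/n^2+1/n$, and show that this is optimal up to logarithmic factors.

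Trimming methods define a population through estimated propensity scores (Crump et al., 2009; Yang and Ding, 2018; Khan and Ugander, 2022). General doubly robust theory asks that the product of the propensity and outcome errors be $o_p(n^{-1/2})$ (Chernozhukov et al., 2018). In strata of logarithmic size that product can be of order $1/\log n$, even with labels. I know of no earlier result covering hidden strata and a hidden population in this regime.

Several ingredients are borrowed. Extrapolation to lag zero is used to estimate a variance in the presence of jumps (Müller and Stadtmüller, 1999; Hao et al., 2023). Section 4.3 extends that idea from squared differences to arbitrary statistics, at an asymptotically negligible cost in run length. The weights combine inverse sampling (Haldane, 1945) with alternating corrections like those of Good and Toulmin (1956). The first lower bound follows the duality approach of Polyanskiy and Wu (2019), and is proved here in full.

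### 1.4 Outline of the article

Section 2 illustrates the two difficulties. Sections 3 and 4 define the estimand and the estimator. Section 5 states the results, and Section 6 concludes. Proofs are in the Supplement.

## 2 Stylized Trials

### 2.1 Hidden closures

Let $H$ long windows alternate between two types. In the first, arms $j$ and $k$ are assigned 1:1 and all outcomes are 0. In the second, everyone receives $k$ and has outcome 1. The ECE mean under $k$ is 0.

Suppose the mean outcome in arm $k$ is averaged over all blocks of $K$ consecutive patients that contain both arms. Consider a block that crosses a boundary and has at least half its members in a window of the second type. With probability at least $1/2$ it contains both arms, and its mean in arm $k$ is then at least $1/2$. The bias is thus at least of order $HK/n$. No block size removes it when $H\gg\sqrt n$.

### 2.2 Small labeled strata

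Now let the strata be observed and have size $\ell$. Half have probabilities $(\varepsilon,1/2)$ for $(j,k)$ and outcome 1. The others have probabilities $(1/2,1/2)$ and outcome 0. If PS discards strata that lack an arm, it loses a fraction of about $(1-\varepsilon)^\ell$ of the first type and $2^{1-\ell}$ of the second. For $\varepsilon<1/2$, its bias is negligible only if
$$\ell\ge\{1-o(1)\}\frac{\log n}{2\log\{1/(1-\varepsilon)\}}.\tag{1}$$

## 3 Estimand

### 3.1 Assignment procedure

Fix arms $j$ and $k$, and pool all other arms under the symbol $*$. Individual $i$ has baseline covariates $X_i$, assignment $A_i\in\{j,k,*\}$ and potential outcomes $Y_i^{(j)},Y_i^{(k)}$. The outcome is $Y_i=Y_i^{(a)}$ when $A_i=a\in\{j,k\}$. The data are the ordered list $(X_i,A_i,Y_i)$, $i=1,\dots,n$. A natural order sorts by site and subtype and then by enrollment time.

**Assumption 1 (Ordered hidden strata).** For a fixed $\varepsilon\in(0,1/2)$:

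(i) Individuals are independent. The list consists of $H$ consecutive strata of nonrandom sizes $n_1,\dots,n_H$, and members of stratum $h$ have a common law $P_h$.

(ii) Under $P_h$, $A$ is independent of $(X,Y^{(a)})$ for $a=j,k$.

(iii) The probability $\pi_{ha}=P_h(A=a)$ belongs to $\{0\}\cup[\varepsilon,1]$ for $a=j,k$.

The number of strata, their sizes and their laws are unknown and may change with $n$. Neighboring strata may differ by any amount, large or small. Some condition like (iii) is needed because probabilities $0$ and $n^{-2}$ are indistinguishable but define different populations.

### 3.2 Treatment effect for the ECE population

Put $R_h=I(\pi_{hj}>0,\pi_{hk}>0)$ and $\beta_h=(E_hY^{(j)},E_hY^{(k)})^T$. A subscript $i$ on a stratum quantity refers to the stratum of individual $i$. The size of the ECE sample and the estimand are
$$n_{jk}=\sum_{i=1}^nR_i,\qquad \vartheta_{jk}=(\theta_{jk},\theta_{kj})^T=\frac1{n_{jk}}\sum_{i=1}^nR_i\beta_i .$$
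Throughout, $n_{jk}/n$ is bounded away from zero. Qian et al. (2024) sample stratum membership at random as well, and Corollary 2 covers their version of the estimand.

## 4 Estimation Methods

### 4.1 Post-stratification within a block

Let $\hat\mu=(\hat\mu_j,\hat\mu_k)$ be working outcome models, with $\hat\mu=0$ for no adjustment. A sequence of assignments, or a block of individuals, is *complete* if it contains both $j$ and $k$. For a complete block $B$ with $K$ members, of whom $N_a$ receive arm $a$, let
$$y_a(B)=\frac1{N_a}\sum_{i\in B}I(A_i=a)\{Y_i-\hat\mu_a(X_i)\}+\frac1K\sum_{i\in B}\hat\mu_a(X_i).$$
Write $y(B)=(y_j(B),y_k(B))^T$. Set $t(B)=(1,y(B)^T)^T$ if $B$ is complete, and $t(B)=0$ otherwise.

### 4.2 Weighting for incomplete blocks

Let $\Pi=\{(p_j,p_k):p_j,p_k\ge\varepsilon,\ p_j+p_k\le1\}$. Write $P_p$ and $E_p$ for independent assignments with probabilities $p$. A *seed* of length $m$ is a real function $g$ on $\{j,k,*\}^m$ that equals 1 on every incomplete sequence and satisfies $q_g:=\max_{p\in\Pi}E_pg^2<1$. Define
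$$\gamma_g=-\frac1m\log\max_{p\in\Pi}|E_pg|,\qquad \gamma(\varepsilon)=\sup_g\gamma_g ,$$
where the supremum is over seeds of all lengths.

The simplest seed is the indicator of incompleteness, with $m\ge2$. For large $m$, a better one is
$$g=1-(1-z^{N_j})(1-z^{N_k}),\qquad z=-\frac{1-\varepsilon}{1+\varepsilon}.\tag{2}$$
Section S1 shows that
$$\log\frac{1+\varepsilon}{1-\varepsilon}\le\gamma(\varepsilon)\le\log\frac{1+\sqrt{2\varepsilon}}{1-\sqrt{2\varepsilon}}.\tag{3}$$

Fix a seed $g$ and choose an integer span $\ell=\ell_n$. Put
$$\kappa=\lceil\ell^{1/4}\rceil,\qquad K=m\kappa,\qquad M=\lfloor\ell/K\rfloor-2,\qquad D=(M+1)K .$$
Cut a block $B$ of $K$ individuals into $\kappa$ successive pieces of length $m$, and let $u(B)$ be the product of $g$ over those pieces. Then $u(B)=1$ whenever $B$ is incomplete.

Given a sequence of $D$ individuals, cut it into successive blocks $B_0,\dots,B_M$ and write $u_r=u(B_r)$. Define
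$$\omega=\sum_{r=1}^Mr\,\omega_r,\qquad \omega_r=(1-u_0)\,u_1\cdots u_{r-1}\,(1-u_r),\qquad T=\omega\,t(B_0).\tag{4}$$
For the indicator seed, $\omega$ is zero unless $u_0=0$. In that case it is the waiting time to the next block with $u_r=0$, or zero if there is none.

### 4.3 Cancelling the boundary bias

Read indices modulo $n$. Let $T_i$ be (4) computed from individuals $i,i+1,\dots,i+D-1$. For $s=0,\dots,M$, compute $T_i^{(s)}$ in the same way, again starting at $i$, but skip one individual after each member of block $B_s$. Each of these sequences lies within $\ell$ consecutive positions. Set
$$U_i=T_i-\sum_{s=0}^M\bigl(T_i^{(s)}-T_i\bigr).$$
The *sliding post-stratification* estimator $\hat\vartheta_{jk}$ and the estimated ECE sample size $\hat n_{jk}$ are defined by
$$\sum_{i=1}^nU_i=\hat n_{jk}\,(1,\hat\vartheta_{jk}^T)^T .$$
If a denominator is zero here or below, the ratio is set to zero.

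### 4.4 Robust variance estimation

Cut the list into disjoint blocks of $K$ consecutive individuals, ignoring any remainder. For $i$ in a complete block $B$, put
$$\hat\zeta_{ia}=\frac{K}{N_a}I(A_i=a)\{Y_i-\hat\mu_a(X_i)-\bar r_a\}+\hat\mu_a(X_i)-\bar\mu_a .$$
Here $\bar r_a$ is the mean of $Y-\hat\mu_a(X)$ in arm $a$ of $B$, and $\bar\mu_a$ is the mean of $\hat\mu_a(X)$ in $B$. Over all members of complete blocks, let $\hat\Sigma^{\rm w}$ be the average of $\hat\zeta_i\hat\zeta_i^T$. Let $\hat\Sigma^{\rm b}$ be the corresponding average of $\{y(B)-\hat\vartheta_{jk}\}\{y(B)-\hat\vartheta_{jk}\}^T$.

## 5 Asymptotic Theory

### 5.1 Asymptotic normality

**Assumption 2 (Moments and stability).** The fit $\hat\mu$ is independent of the analyzed list. For a nonrandom $\mu$,
$$n^{-1}\sum_hn_h\int|\hat\mu-\mu|^2\,dP_h\to0\quad\text{in probability}.$$
With $V_i=|Y_i^{(j)}|+|Y_i^{(k)}|+|\mu(X_i)|$,
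$$\lim_{x\to\infty}\limsup_n\ n^{-1}\sum_iE\{V_i^2I(V_i>x)\}=0 .$$

The limit $\mu$ may be misspecified, and no rate is required. Section S5 shows how to obtain $\hat\mu$ from the study itself at no asymptotic cost.

For a member $i$ of an ECE stratum $h$, define $\zeta_i=(\zeta_{ij},\zeta_{ik})^T$ by
$$\zeta_{ia}=\frac{I(A_i=a)}{\pi_{ha}}(Y_i-\beta_{ha})+\Bigl\{1-\frac{I(A_i=a)}{\pi_{ha}}\Bigr\}\{\mu_a(X_i)-E_h\mu_a(X)\}.\tag{5}$$
Set $\zeta_i=0$ in other strata. The within-stratum and between-stratum covariance matrices are
$$\Sigma^{\rm w}=\frac1{n_{jk}}\sum_i{\rm Var}(\zeta_i),\qquad \Sigma^{\rm b}=\frac1{n_{jk}}\sum_iR_i(\beta_i-\vartheta_{jk})(\beta_i-\vartheta_{jk})^T .$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that*
$$\ell\le\min_hn_h,\qquad \liminf_n\frac{\gamma_g\ell}{\log n}>\frac12 .\tag{6}$$

*(a) The estimators satisfy $\hat n_{jk}=n_{jk}+o_p(\sqrt n)$ and*
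$$\hat\vartheta_{jk}-\vartheta_{jk}=\frac1{n_{jk}}\sum_{i=1}^n\zeta_i+o_p(n^{-1/2}).$$

*(b) Both $\hat\Sigma^{\rm w}-\Sigma^{\rm w}$ and $\hat\Sigma^{\rm b}-\Sigma^{\rm b}$ tend to zero in probability.*

*(c) If the eigenvalues of $\Sigma^{\rm w}$ are bounded away from zero, then*
$$\hat n_{jk}^{1/2}(\hat\Sigma^{\rm w})^{-1/2}(\hat\vartheta_{jk}-\vartheta_{jk})\xrightarrow{d}N(0,I_2).$$

*In particular, if $\min_hn_h\ge c\log n$ for a constant $c>1/\{2\gamma(\varepsilon)\}$, these conclusions hold with $\ell=\lfloor c\log n\rfloor$ and a seed depending only on $\varepsilon$ and $c$.*

By (3), the critical size is strictly below the requirement (1) for labeled PS. For small $\varepsilon$, the explicit seed (2) already roughly halves it. If every stratum has at least $(\log n)^2$ members, the indicator seed with $\ell=\lfloor(\log n)^2\rfloor$ satisfies (6) and requires no knowledge of $\varepsilon$.

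The strata need not be exactly homogeneous.

**Corollary 1 (Drift within strata).** *Let individuals be independent, with laws $P_i$ satisfying Assumption 1(ii)–(iii), and define $R_i,\beta_i,\zeta_i$ from $P_i$. Suppose that the outcomes and a nonrandom working model are uniformly bounded. Use an indicator seed and a span satisfying the second condition in (6). Suppose that the list can be divided into runs of length at least $\ell$ such that*
$$\sum_{i,\,i+1\text{ in the same run}}d_{\rm TV}(P_i,P_{i+1})=o(\sqrt n/\ell^4).$$
*Then Theorem 1(c) holds.*

This allows gradual trends in both probabilities and outcomes, on top of the order of $n/\log n$ jumps. It also allows $o(\sqrt n/\ell^4)$ further jumps at arbitrary positions.

### 5.2 Efficiency comparison

Now let individuals be independent and identically distributed, with a finite-valued stratum variable $S$. Their law may depend on $n$. Sort them by $S$, break ties at random, and erase the labels. The estimand of Qian et al. (2024) is $\vartheta^{\rm pop}_{jk}=E(\beta_S\mid R_S=1)$. The covariance matrix in their Theorem 1(f) can be written as
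$$\Sigma^{\rm aps}={\rm Var}(\zeta\mid R_S=1)+{\rm Var}(\beta_S\mid R_S=1).$$
For $\mu=0$ it is the matrix $\Sigma^{\rm ps}$ of their Theorem 1(e).

**Corollary 2 (Comparison with the known-design estimators).** *Let the laws given $S$ satisfy Assumption 1(ii)–(iii), with $P(R_S=1)$ bounded away from zero. Let Assumption 2 hold with its averages replaced by expectations under the common law. Suppose that the second condition in (6) holds and that, with probability tending to one, every nonempty stratum has at least $\ell$ members.*

*Then $\hat\Sigma^{\rm w}+\hat\Sigma^{\rm b}-\Sigma^{\rm aps}\to0$ in probability. If $\Sigma^{\rm aps}\to\Sigma$, then*
$$n_{jk}^{1/2}(\hat\vartheta_{jk}-\vartheta^{\rm pop}_{jk})\xrightarrow{d}N(0,\Sigma).$$
*In the positive semidefinite order, $\Sigma^{\rm aps}$ is no larger than the covariance of the augmented inverse probability weighted estimator with the same $\mu$ and known probabilities, whether stabilized or not. The same holds for $\Sigma^{\rm ps}$ and the two unaugmented weighting estimators.*

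A fixed law with finitely many strata satisfies the conditions on the design automatically, for a small enough $\varepsilon$ and $\ell=\lfloor(\log n)^2\rfloor$. In that setting each of the six limits of Qian et al. (2024) is therefore matched or improved without labels or probabilities. More generally, Chernoff's inequality gives the size condition whenever $n\min_hP(S=h)\ge\max(2\ell,9\log n)$.

### 5.3 Sharpness

**Theorem 2.** *Let $\check\theta$ be any sequence of estimators of $\theta_{jk}$.*

*(a) Let $n=H\ell$, let every stratum have size $\ell$, and suppose that $\limsup_n\ell/\log n<1/\{2\gamma(\varepsilon)\}$. There is an $\alpha>0$, not depending on $\check\theta$, such that*
$$\liminf_n\ \sup P\bigl(|\check\theta-\theta_{jk}|\ge n^{-1/2+\alpha}\bigr)\ge\tfrac12 ,$$
*even if $\check\theta$ uses the stratum labels. The supremum is over laws satisfying Assumption 1 with $n_{jk}\ge n/2$ and outcomes bounded by 2.*

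*(b) Let $H\to\infty$ and $H(\ell+1)\le n$. Consider $H$ hidden strata of size at least $\ell$, with outcomes bounded by 1. Weaken Assumption 1(i) by allowing one individual at each boundary to have an unrestricted outcome law. Over this class,*
$$\liminf_n\ \sup P\Bigl\{|\check\theta-\theta_{jk}|\ge(1-2\varepsilon)\frac{H}{4n}\Bigr\}\ge\tfrac12 .$$

Part (a) shows that the constant in Theorem 1 is optimal. Part (b) shows that some regularity of outcomes near the boundaries is necessary once $H\gg\sqrt n$.

## 6 Summary and Recommendations

When hidden strata form consecutive runs above the critical size $\log n/\{2\gamma(\varepsilon)\}$, the order of the patients can replace knowledge of the design. Use $\hat\Sigma^{\rm w}$ when the target has the realized stratum sizes, and $\hat\Sigma^{\rm w}+\hat\Sigma^{\rm b}$ when stratum membership is regarded as sampled.

Three limitations remain. In observational data, Assumption 1(ii) is a substantive assumption of no confounding within strata. The constant $\gamma(\varepsilon)$ is defined by an optimization problem and bounded in (3), but I have no closed form for it. Finally, the error bound decreases slowly at the critical size, and finite-sample performance is not studied here. Design records should therefore be used when they exist.

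# Supplement: Technical Proofs

Constants $C$ depend only on $g$ and $\varepsilon$ unless stated otherwise, and $\|\cdot\|$ is the $L_2$ norm of a random vector. Strata are indexed cyclically, and the join between positions $n$ and 1 counts as a boundary. By (3) and (6), $\ell\to\infty$. Take $\ell$ large enough that $M\ge2$ and $\rho:=q_g^{\kappa/2}\le1/2$.

Until the last step of Section S4, the working model is a nonrandom function $f$, and $\zeta_i$ is computed with $f$. Put
$$\sigma_h^2=1+E_h\{(Y^{(j)})^2+(Y^{(k)})^2+|f(X)|^2\},\qquad \mathcal S=\sum_hn_h\sigma_h^2 .$$
Then $\sum_h\sigma_h^2\le\mathcal S/\ell$. Define the column vectors
$$z_i=R_i(1,\beta_i+\zeta_i),\qquad x_i=R_i(1,\beta_i,\zeta_i).$$
Let $\hat x_i=(1,y(B),\hat\zeta_i)$ if $i$ belongs to a complete block $B$ of Section 4.4, and $\hat x_i=0$ otherwise. Write $\bar z(B)$ for the average of $z_i$ over $B$.

## S1 Proof of (3)

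If $N$ is binomial$(m,p)$ with $p\in[\varepsilon,1]$, then the number $z$ in (2) satisfies
$$|Ez^N|=\Bigl|1-\frac{2p}{1+\varepsilon}\Bigr|^m\le|z|^m,\qquad Ez^{2N}\le\{1-\varepsilon(1-z^2)\}^m .$$
The function (2) equals $z^{N_j}+z^{N_k}-z^{N_j+N_k}$. It is therefore a seed for large $m$, and $|E_pg|\le3|z|^m$. Letting $m\to\infty$ gives the lower bound.

For any seed, $F(p)=E_{(p,p)}g$ is a polynomial of degree at most $m$ with $F(0)=1$. The extremal property of Chebyshev polynomials implies that a polynomial of degree at most $m$, bounded by 1 on $[-1,1]$, is bounded by $(x+\sqrt{x^2-1})^m$ at $x>1$. Map $[\varepsilon,1/2]$ affinely onto $[-1,1]$ so that 0 goes to $(1+2\varepsilon)/(1-2\varepsilon)$. This gives
$$1\le\Bigl(\frac{1+\sqrt{2\varepsilon}}{1-\sqrt{2\varepsilon}}\Bigr)^m\max_{[\varepsilon,1/2]}|F| ,$$
which is the upper bound. ∎

## S2 Exact cancellation at the boundaries

**Lemma S1.** *Let $\bar T_h$ be the mean of $T$ under $D$ independent draws from $P_h$. Then*
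$$\sum_iEU_i=\sum_hn_h\bar T_h,\qquad |\bar T_h-R_h(1,\beta_h)|\le2\ell e^{-\gamma_g(\ell-3K)}\sigma_h .$$

**Proof.** Let $\bar T_{h,v}$ be the mean of $T$ when its first $v$ arguments come from $P_h$ and the others from $P_{h+1}$. Consider one of the index patterns in Section 4.3, with successive gaps $d_1,\dots,d_{D-1}\in\{1,2\}$. Since $\sum_vd_v<\ell\le\min_hn_h$, it crosses at most one boundary.

Suppose it starts in stratum $h$, at distance $b$ from the last member of that stratum. Exactly $v<D$ of its indices precede the boundary when
$$d_1+\dots+d_{v-1}\le b<d_1+\dots+d_v .$$
There are $d_v$ such starting points. The expectations over all starting points in stratum $h$ therefore sum to
$$n_h\bar T_h+\sum_{v=1}^{D-1}d_v(\bar T_{h,v}-\bar T_h).$$
For $T_i$ all gaps are 1, and each gap is doubled in exactly one $T_i^{(s)}$. In the combination $U_i$, the coefficient of $\bar T_{h,v}-\bar T_h$ is thus $1-(2-1)=0$. The coefficient of $n_h\bar T_h$ is 1. This proves the identity.

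If $R_h=0$, then $T=0$ under $P_h$. If $R_h=1$, Assumption 1(ii) shows that $t(B_0)$ has conditional mean $(1,\beta_h)$ given any assignments for which $B_0$ is complete. For all other assignments $\omega=0$. Hence $\bar T_h=(E\omega)(1,\beta_h)$. With $a=Eu_0$, independence of the blocks gives
$$E\omega=(1-a)^2\sum_{r=1}^Mra^{r-1}=1-(M+1)a^M+Ma^{M+1}.$$
Finally, $|a|\le e^{-\gamma_gK}$ and $KM\ge\ell-3K$. ∎

## S3 Bounds for blocks and weights

**Lemma S2.** *For a block $B$ of $K$ members of an ECE stratum $h$, $\|t(B)-\bar z(B)\|\le C\sigma_h/K$. If $B$ is one of the blocks of Section 4.4, then also $E\sum_{i\in B}|\hat x_i-x_i|^2\le C\sigma_h^2$.*

**Proof.** The block is incomplete with probability at most $2(1-\varepsilon)^K$. Given the assignments, $z_i$ and $x_i$ have second moments at most $C\sigma_h^2$. The contribution of this event is therefore within both bounds.

Fix an arm $a$ and write $N=N_a$ and $\pi=\pi_{ha}$. Splitting at $N=K\pi/2$ and using $P(N<K\pi/2)\le e^{-K\pi/8}$ gives
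$$E\Bigl[I(N\ge1)\Bigl\{\frac{(N-K\pi)^2}N+\frac{K^2}{N^2}\Bigr\}\Bigr]\le C.\tag{S1}$$
Put $\tilde f_i=f_a(X_i)-E_hf_a$ and $e_i=I(A_i=a)(Y_i-\beta_{ha}-\tilde f_i)$, so that $\zeta_{ia}=e_i/\pi+\tilde f_i$. Given the assignments, the pairs $(e_i,\tilde f_i)$ are independent and centered, with second moments at most $C\sigma_h^2$. At most $N$ of the $e_i$ are nonzero.

On a complete block, the first coordinate of $t(B)-\bar z(B)$ is zero. Its coordinate for arm $a$ is
$$\Bigl(\frac1N-\frac1{K\pi}\Bigr)\sum_{i\in B}e_i .$$
The conditional second moment is at most $C\sigma_h^2(N-K\pi)^2/(NK^2)$, so (S1) proves the first bound.

With $\bar e=N^{-1}\sum_Be_i$ and $\bar f=K^{-1}\sum_B\tilde f_i$,
$$y_a(B)-\beta_{ha}=\bar e+\bar f,\qquad \hat\zeta_{ia}-\zeta_{ia}=\Bigl(\frac KN-\frac1\pi\Bigr)e_i-I(A_i=a)\frac KN\bar e-\bar f .$$
The conditional mean of the squares of these quantities, summed over $i\in B$, is at most $C\sigma_h^2\{(N-K\pi)^2/N+K^2/N^2\}$. Apply (S1) again. ∎

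**Lemma S3.** *For every sequence used in Section 4.3, $\|\omega_r\|\le C\rho^{\max(r-2,0)}$. If $B_0$ and $B_1$ lie in one ECE stratum, then $\|\omega-I(B_0\text{ complete})\|\le C\rho$.*

**Proof.** At most one piece of length $m$ crosses a boundary. On every other piece, $g$ either equals 1 or has second moment at most $q_g$. Thus $\|u(B)\|\le\max|g|$ for every block, and $\|u(B)\|\le\rho$ for a block inside an ECE stratum.

Suppose that one of $B_1,\dots,B_{r-1}$ lies inside a non-ECE stratum. Because the sequence crosses at most one boundary, that stratum also contains $B_0$ or $B_r$, and so $\omega_r=0$. Otherwise, all but at most one of these $r-1$ blocks lie inside ECE strata. Independence of the blocks then gives the first bound.

Under the additional condition, $\|\omega_2\|\le C\rho$. Since $u_0=1$ when $B_0$ is incomplete,
$$\omega_1-I(B_0\text{ complete})=I(B_0\text{ complete})(u_0u_1-u_0-u_1),$$
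which has norm at most $3\rho$. Also $\sum_{r\ge3}r\|\omega_r\|\le C\rho$ by the first bound. ∎

## S4 Proof of Theorem 1

Let $B(i)=\{i,i+1,\dots,i+K-1\}$ and $B'(i)=\{i,i+2,\dots,i+2K-2\}$. The first block of $T_i^{(0)}$ is $B'(i)$. The first block of $T_i$ and of every other $T_i^{(s)}$ is $B(i)$. Put
$$L_i=2\bar z\{B(i)\}-\bar z\{B'(i)\}.$$
Cyclic indexing gives $\sum_iL_i=\sum_iz_i$. Call $i$ an *edge position* if it is among the last $3K$ members of its stratum, and an *interior position* otherwise.

*Edge positions.* Let $i$ be an edge position in stratum $h$. Given all assignments, $t\{B(i)\}$ and $t\{B'(i)\}$ have $L_2$ norm at most $C(\sigma_h+\sigma_{h+1})$, by Minkowski's inequality. By Lemma S3, the same order of bound holds for $T_i$ and $T_i^{(0)}$. For $s\ge1$, the terms with $r<s$ in (4) coincide for $T_i$ and $T_i^{(s)}$. Therefore
$$\sum_{s=1}^M\|T_i^{(s)}-T_i\|\le C(\sigma_h+\sigma_{h+1})\sum_{r\ge1}r^2\rho^{\max(r-2,0)}\le C(\sigma_h+\sigma_{h+1}).$$
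It follows that the sum of $U_i-L_i$ over the edge positions of stratum $h$ has norm at most $CK(\sigma_h+\sigma_{h+1})$. This sum depends only on strata $h$ and $h+1$, so it is correlated with at most two other such sums. Their total has variance at most $CK^2\mathcal S/\ell$.

*Interior positions.* In a non-ECE stratum, $U_i=L_i=0$. In an ECE stratum, write
$$U_i-L_i=(U_i-G_i)+(G_i-L_i),\qquad G_i=2t\{B(i)\}-t\{B'(i)\}.$$
Every sequence starting at $i$ has its first two blocks inside the stratum. Replacing each $\omega$ by $I(B_0\text{ complete})$ turns $U_i$ into $G_i$. Lemmas S3 and S2 thus give
$$\|U_i-G_i\|\le CM\rho\sigma_i,\qquad \|G_i-L_i\|\le C\sigma_i/K .$$
These two variables depend on at most $\ell$ and $2K$ consecutive individuals, respectively, starting at $i$. Their sums over interior positions have variances at most $C\ell^3\rho^2\mathcal S$ and $C\mathcal S/K$.

*Combining the bounds.* The block size $K$ is of order $\ell^{1/4}$, and $\rho$ decreases faster than any power of $\ell$. Adding the squared bias from Lemma S1 yields
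$$E\Bigl|\sum_iU_i-\sum_iz_i\Bigr|^2\le C\bigl\{\ell^{-1/4}+n\ell^2e^{-2\gamma_g(\ell-3K)}\bigr\}\mathcal S .\tag{S2}$$
The factor in braces tends to zero by (6).

Next consider $E\sum_i|\hat x_i-x_i|^2$. A block inside a non-ECE stratum contributes zero, and Lemma S2 covers blocks inside ECE strata. At most one block crosses each boundary. Since $K/N_a\le K$ on a complete block, it contributes at most $CK^3(\sigma_h^2+\sigma_{h+1}^2)$. The ignored remainder contributes at most $CK\sigma_H^2$. Hence
$$E\sum_i|\hat x_i-x_i|^2\le C(K^{-1}+K^3/\ell)\,\mathcal S\le C\ell^{-1/4}\mathcal S.\tag{S3}$$

*Conclusion.* Condition on $\hat\mu$ and take $f=\hat\mu$. Assumption 2 gives $\mathcal S=O_p(n)$. By (5), replacing $\hat\mu$ with $\mu$ changes the $\zeta_i$ by conditionally independent, centered terms whose variances sum to $o_p(n)$. With $\zeta_i$ now computed from $\mu$, (S2) and (S3) therefore give
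$$\sum_iU_i=\sum_iz_i+o_p(\sqrt n),\qquad \sum_i|\hat x_i-x_i|^2=o_p(n).\tag{S4}$$
Since $\sum_iz_i=(n_{jk},\,n_{jk}\vartheta_{jk}+\sum_i\zeta_i)$, $\vartheta_{jk}$ is bounded and $\sum_i\zeta_i=O_p(\sqrt n)$, part (a) follows.

Because $|\zeta_i|+|\beta_i|\le C(V_i+EV_i)$, the variables $|x_i|^2$ inherit the averaged uniform integrability in Assumption 2. The weak law for independent arrays, (S4) and the Cauchy–Schwarz inequality show that
$$n^{-1}\sum_i\{\hat x_i\hat x_i^T-E(x_ix_i^T)\}\to0\quad\text{in probability}.$$
Together with (a), this proves (b). The same uniform integrability gives Lindeberg's condition for $n^{-1/2}\sum_i\zeta_i$, and (c) follows. The final statement of the theorem follows from the definition of $\gamma(\varepsilon)$. ∎

## S5 Fitting the working model within the study

Withhold each individual independently with probability $b_n\to0$. Fit $\hat\mu$ on the withheld individuals and analyze the rest. Assume that the convergence and moment conditions of Assumption 2 hold, that (6) holds, and that $\min_hn_h\ge(1+\delta)\ell$ for some $\delta>0$. This slack is available above the critical constant, by taking a slightly smaller span.

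The probability that some stratum retains fewer than $\ell$ members is at most $n2^{\lceil(1+\delta)\ell\rceil}b_n^{\delta\ell}$. It tends to zero because $\ell/\log n$ is bounded away from zero. Conditional on the withheld individuals, (S2) and (S3) apply to the retained list.

The sum of $R_i(\beta_i-\vartheta_{jk})+\zeta_i$ over withheld individuals has mean zero and variance $O(nb_n)=o(n)$. The sum of their $|x_i|^2$ is $o_p(n)$. Thus the expansion of $\hat\vartheta_{jk}$ and parts (b) and (c) hold for the original estimand. The quantity $\hat n_{jk}$ now estimates the retained ECE sample size.

## S6 Proof of Corollary 1

Here $C$ may also depend on the uniform bound. Subdivide each run into segments with lengths in $[\ell,2\ell)$. Replace every law in a segment by the first law in that segment, and call the resulting laws $P_i'$. They satisfy Assumption 1, and
$$\sum_id_{\rm TV}(P_i,P_i')=o(\sqrt n/\ell^3).$$
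The two lists can therefore be coupled to differ in $o_p(\sqrt n/\ell^3)$ positions.

For an indicator seed, $0\le\omega\le M$ and so $|U_i|\le C\ell^2$. One individual enters at most $\ell$ of the $U_i$. The two values of $\sum_iU_i$ thus differ by $o_p(\sqrt n)$. Changing one individual alters $\sum_i\hat x_i\hat x_i^T$ by at most $CK^3$, so its two values differ by $o_p(n)$.

The map from a law to $R(1,\beta,{\rm Var}\,\zeta)$ is bounded and Lipschitz in total variation on the present class. For two ECE laws this follows from boundedness and $\pi_a\ge\varepsilon$. Two laws with different values of $R$ are at distance at least $\varepsilon$. Hence the two estimands differ by $o(n^{-1/2})$, and the two matrices $\Sigma^{\rm w}$ differ by $o(1)$. Apply Theorem 1 to the laws $P_i'$. ∎

## S7 Proof of Corollary 2

Given the labels, the sorted list satisfies Assumption 1. Bounds (S2) and (S3) apply whenever all nonempty strata have size at least $\ell$, and $\mathcal S=O_p(n)$ by Markov's inequality. Hence (S4) holds, and
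$$\hat\vartheta_{jk}-\vartheta_{jk}^{\rm pop}=\frac1{n_{jk}}\sum_iR_i(\zeta_i+\beta_i-\vartheta_{jk}^{\rm pop})+o_p(n^{-1/2}).$$
This sum and $\sum_ix_ix_i^T$ do not depend on the ordering, so both are sums of independent, identically distributed terms. Since $E(\zeta\mid A,S)=0$, the Lindeberg theorem and the weak law give the stated limits.

With known probabilities and working model $\mu+c$ for a constant vector $c$, the augmented weighting estimator has influence function, within the ECE population,
$$\zeta+\beta_S-\vartheta_{jk}^{\rm pop}+\Bigl(\Bigl\{\frac{I(A=a)}{\pi_{Sa}}-1\Bigr\}\bigl[\beta_{Sa}-E\{\mu_a(X)\mid S\}-c_a\bigr]\Bigr)_{a=j,k}.$$
The unstabilized estimator has $c=0$. The stabilized one has this influence function with $c_a=E\{Y^{(a)}-\mu_a(X)\mid R_S=1\}$. The last term is a function of $(A,S)$ with mean zero given $S$. It is uncorrelated with the others and can only increase the covariance. Taking $\mu=0$ gives the unaugmented cases. ∎

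## S8 Proof of Theorem 2

**(a)** Write $\gamma=\gamma(\varepsilon)$. Choose $\alpha>0$ so small that, with $r=\lceil7\alpha\varepsilon^{-1}\log n\rceil$,
$$\gamma(\ell+r)\le(1/2-2\alpha)\log n$$
for all large $n$. Put $\Delta=n^{-1/2+2\alpha}$ and $\lambda=n^{-1/2-\alpha}$.

The probability $P_p(w)$ of a sequence $w\in\{j,k,*\}^\ell$ depends on $w$ only through its counts. For each count vector, choose a maximizer of this probability over $\Pi$. Let $\nu_0$ be the equal mixture of these at most $(\ell+1)^2$ points, and let $Q_0=\int P_p\,d\nu_0$. Then $P_p(w)\le(\ell+1)^2Q_0(w)$ for all $p\in\Pi$. For functions $\phi$ of $w$, define the norm
$$\mathcal N(\phi)=\max\Bigl\{\max_{p\in\Pi}|E_p\phi|,\ \lambda\|\phi\|_{L_2(Q_0)}\Bigr\}.$$

*Step 1: no accurate weight exists.* For large $n$, every $\phi$ that equals 1 on incomplete sequences has $\mathcal N(\phi)\ge\Delta$. Suppose not. Then $|E_p\phi|<\Delta$ and $E_p\phi^2\le(\ell+1)^2n^{6\alpha}$ on $\Pi$. Multiply $\phi$ by the indicator that $r$ further assignments are incomplete. That indicator has mean at most $2e^{-\varepsilon r}\le2n^{-7\alpha}$. The product is therefore a seed of length $\ell+r$ whose largest absolute mean is below $\Delta\le e^{-\gamma(\ell+r)}$. This contradicts the definition of $\gamma$.

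*Step 2: duality.* By Step 1, the constant function 1 is at $\mathcal N$-distance at least $\Delta$ from the subspace of functions vanishing on incomplete sequences. The Hahn–Banach theorem gives a linear functional $\Lambda$ that vanishes on this subspace and satisfies $|\Lambda|\le\mathcal N$ and $\Lambda(1)\ge\Delta$.

The map $\phi\mapsto(p\mapsto E_p\phi,\ \lambda\phi)$ is an isometry into $C(\Pi)\times L_2(Q_0)$ with the maximum norm. Extending $\Lambda$ to that space and applying the Riesz representation theorems gives
$$\Lambda(\phi)=\int E_p\phi\,d\tau_1(p)+E_{Q_0}(\psi\phi),\qquad |\tau_1|(\Pi)\le1,\quad \|\psi\|_{L_2(Q_0)}\le\lambda ,$$
for a signed measure $\tau_1$ and a function $\psi$. Consequently $\tau_1(\Pi)\ge\Delta-\lambda\ge\Delta/2$, and $\int P_p(w)\,d\tau_1=-\psi(w)Q_0(w)$ for every complete $w$.

*Step 3: adding non-ECE strata.* Let $\tau_2$ be the image of $(1-p_k)^\ell\,d\tau_1(p)$ under the map $p\mapsto p'=(p_j/(1-p_k),0)$. The points $p'$ satisfy Assumption 1(iii) and lie outside $\Pi$. If $w$ lacks $k$, then $P_p(w)=(1-p_k)^\ell P_{p'}(w)$. If $w$ contains $k$, then $P_{p'}(w)=0$. Thus $\tau=\tau_1-\tau_2$ satisfies
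$$\Bigl|\int P_p(w)\,d\tau\Bigr|\le|\psi(w)|Q_0(w)\quad\text{for every }w\text{ containing }j.\tag{S5}$$

*Step 4: two priors.* The measure $|\tau|$ has mass at most 2. Add a multiple of $\nu_0$ to $|\tau|/3$ to obtain a probability measure $\nu$. Then $\nu\ge\nu_0/3$ and $\nu(\Pi)\ge2/3$. Under the prior labeled $\pm$, each stratum independently draws $(p,y)$, with $y\in\{-1,1\}$, from
$$\tfrac12\{\nu(dp)\pm y\,\tau(dp)/3\}.$$
Its members are assigned with probabilities $p$ and have $Y^{(j)}=y$. All other outcomes are zero, and there are no covariates.

A labeled stratum reveals its sequence $w$, and reveals $y$ only if $w$ contains $j$. Compare either law of these data with the law obtained by omitting the term in $\tau$. By (S5), the chi-squared divergence is
$$\sum_{w\ni j}\frac{\{\int P_p(w)\,d\tau\}^2}{9\int P_p(w)\,d\nu}\le\frac{\lambda^2}3 .$$
Since $H\lambda^2\to0$, the total variation distance between the two laws of the full data tends to zero.

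Under the two priors, $E(R_hy_h)=\pm\tau_1(\Pi)/3$, which has magnitude at least $\Delta/6$. Also $H^{-1/2}=o(\Delta)$. With probability tending to one, at least half the strata are ECE and
$$\pm\theta_{jk}=\pm\frac{\sum_hR_hy_h}{\sum_hR_h}\ge\frac\Delta7\ge n^{-1/2+\alpha}.$$
An estimator with error below $n^{-1/2+\alpha}$ then identifies the prior by its sign. The two probabilities of correct identification sum to at most $1+o(1)$, which proves (a).

Adding independent random signs to $Y^{(j)}$ and $Y^{(k)}$ leaves $\theta_{jk}$ unchanged and cannot increase the total variation distance. The bound therefore also holds under the eigenvalue condition of Theorem 1(c).

**(b)** Take $H$ runs of at least $\ell$ individuals, separated by $H-1$ single individuals. Let the probability of $k$ be $1/2$ throughout, and let the probability of $j$ alternate between $\varepsilon$ and $1/2$ across runs. All potential outcomes are zero, except that each separating individual has $Y^{(j)}=y\in\{-1,1\}$.

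Under the prior labeled $\pm$, each separating individual independently draws $y$ and joins one of its two neighboring runs. The joint probability of $y$ and the run with probability $\varepsilon$ is $1/4\pm y/4$. The joint probability of $y$ and the other run is $1/4\mp y\varepsilon/2$. Each run is joined with probability $1/2$ under both priors, and
$$P(A=j,\ Y=y)=\varepsilon\Bigl(\frac14\pm\frac y4\Bigr)+\frac12\Bigl(\frac14\mp\frac{y\varepsilon}2\Bigr)=\frac\varepsilon4+\frac18 .$$
The data therefore have the same law under both priors. Everyone is in the ECE population and $Ey=\pm(1/2-\varepsilon)$, so
$$\theta_{jk}=\pm\Bigl(\frac12-\varepsilon\Bigr)\frac{H-1}n+O_p\Bigl(\frac{\sqrt H}n\Bigr).$$
The sign argument of part (a) completes the proof. ∎
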